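# Average Reward Optimization in Every Finite MDP with Independent Soft Discounting Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of independent Q-learning modules with different discount factors is known to maximize average reward in deterministic tasks that give reward only at goal states. We show that independent modules suffice in every finite Markov decision process (MDP) if they use a soft maximum whose inverse temperature is proportional to their discount factor. For every MDP with $n$ states and almost every choice of $n$ discount factors, however small, the converged values determine a policy with optimal long-run average reward. In stochastic goal-only-reward tasks they also determine a policy with optimal average reward per episode. The policies are read out by regression and dynamic programming. The read-out becomes optimal in the limit of learning if all state-action pairs are visited infinitely often; no sample efficiency is claimed. The proof rests on Ax's transcendence theorem. We also prove that $n$ modules are necessary and that the result is false for ordinary Q-learning modules.

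**Keywords:** reinforcement learning, average reward, multiple discount factors, soft Q-learning, value equivalence

## 1 Introduction

The reward that an agent earns per time step can be measured in two ways. One is (a) the long-run average. The other, for tasks that pay a single reward at the last step $N$ of an episode, is (b) the average per episode:

$$\text{(a)}\ \liminf_{N\to\infty}\frac{1}{N+1}\,E\Big[\sum_{t=0}^{N}r_t\Big],\qquad \text{(b)}\ E\Big[\frac{r_N}{N+1}\Big]. \tag{1}$$

Most learning methods maximize discounted reward instead. A discount factor close enough to 1 solves (a), but how close it must be depends on the task [3].

Reinke, Uchibe and Doya [13] proposed another route, the Average Reward Independent Gamma Ensemble (AR-IGE). Several Q-learning modules, each with its own fixed discount factor $\gamma$, learn from the same experience without exchanging values. A *read-out* then derives a policy from their value tables. They proved that this maximizes (b) in deterministic goal-only-reward MDPs as the number of modules goes to infinity. This leaves open whether independent discounting learners hold enough information to maximize average reward in general tasks, and how many are needed.

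The obstacle is that each module maximizes for itself. An action that no module prefers leaves no trace in any state value, although it may be the best action for average reward. With a soft maximum every action leaves a trace, but stochastic transitions mix these traces and they can cancel. We prove that whenever they cancel for all discount factors, the optimal values for every weighting of rewards over time cancel as well. Our results are the following.

1. **Soft modules suffice.** In every finite MDP with $n$ states, almost every choice of $n$ soft modules determines an optimal policy for (a). In goal-only-reward MDPs it also determines one for (b) (Theorems 1 and 2). The MDP need not be deterministic, ergodic or generic.
2. **Learning converges.** If every state-action pair is visited infinitely often, then almost surely the read-out is eventually optimal for (a), and in goal-only-reward MDPs it approaches the optimum of (b) (Theorem 3).
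3. **Ordinary modules do not suffice.** They fail for (a) if their discount factors are bounded away from 1. For (b), with non-negative rewards and episodes of at most $H$ steps, the best guarantee of any read-out is a fraction $(e+o(1))/\ln H$ of the optimum, even with all discount factors (Theorem 4).
4. **The number of modules is optimal.** For (a), $n-1$ modules are not enough. For (b), a number linear in $n$ is needed even for a fixed accuracy (Theorem 5).

The modules are model-free, but the read-out plans. The positive results concern exact values and limits of learning, and their constants depend on the MDP.

Section 2 discusses earlier work. Sections 3 and 4 describe the tasks and the algorithm. Section 5 proves optimality, and Section 6 proves the lower bounds.

## 2 Related Work

R-Learning [14] and its successors address (a) by learning an estimate of the average reward together with the values. The AR-IGE [13] needs no such estimate. Reinke [12] later applied the ensemble to stochastic tasks and other objectives, where it serves as a heuristic.

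For a *fixed* policy, the discounted value

$$V^\pi_\gamma=\sum_{t\ge0}\gamma^t E_\pi[r_t]$$

is the generating function of the expected rewards. It therefore determines the value of that policy under other discount functions. This fact underlies distributed models of hyperbolic discounting [7, 4] and the Laplace code of Tano et al. [15]. The vectors $V_\gamma^\pi$ span a Krylov space, which is closed under the Bellman operator of $\pi$ (see [10]). These arguments use linearity and do not apply when each module optimizes its own policy. Theorem 1 is their counterpart for optimal control.

The closest work is by Letcher et al. [8], who recover transition probabilities from Q-values by inverting the Bellman equation. We borrow this idea for our read-out. They use values for many goals, and they show that with a single reward function, the values for all discount factors and policies need not identify the transitions. Our ensemble cannot always identify them either. We prove that what it leaves undetermined never affects the optimal values. In the terms of Grimm et al. [6], all models that fit the ensemble are value equivalent on the value functions that optimal planning uses.

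Our soft maximum is the mellowmax operator of Asadi and Littman [1], which also appears in G-learning [5].

## 3 MDPs and Objectives

A finite MDP has a set $S$ of $n$ states, a finite action set $A$, expected rewards $r\in\mathbb R^{S\times A}$ and transition probabilities $P$. Observed rewards are bounded in absolute value by $\bar R$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. For a table $x\in\mathbb R^{S\times A}$, the vector $\max x\in\mathbb R^S$ holds the maxima over actions. All norms are maximum norms.

For real weights $d_0,\dots,d_{L-1}$, the optimal values for the objective $E[\sum_{t<L}d_tr_t]$ are given by

$$V^d_L=0,\qquad Q^d_t=d_t\,r+PV^d_{t+1},\qquad V^d_t=\max Q^d_t. \tag{2}$$

Both goals in Eq. 1 can be derived from this recursion.

**Long-run average.** With $d_t=\eta^t$ and $L\to\infty$, the values at $t=0$ converge to the ordinary optimal discounted values $Q^*_\eta$ and $V^*_\eta$. A stationary policy is *Blackwell optimal* if it is greedy for $Q^*_\eta$ for all $\eta$ close enough to 1. Every finite MDP has such a policy, and each one maximizes Eq. 1(a) from every start state [3, 11].

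**Average per episode.** In a *goal-only-reward* MDP, goal states are absorbing and the only reward is paid on entering one. Transitions may be stochastic, and an episode that never ends counts as 0. Eq. 1(b) then equals $E[\sum_t d_tr_t]$ with $d_t=1/(t+1)$.

Truncation at $L$ changes this objective by at most $\bar R/(L+1)$. Hence the values in Eq. 2 converge to the optimal values as $L\to\infty$. The limits satisfy the same recursion and $\|V_t^d\|\le \bar R/(t+1)\to0$, so every policy that is greedy for them is optimal.

## 4 The Soft Independent Gamma Ensemble

The soft maximum of a table $x$ is

$$\operatorname{mm}(x)(s)=\ln\Big(\frac1{|A|}\sum_a e^{x(s,a)}\Big).$$

It is non-expansive and lies between the smallest and the largest entry of each row. Moreover, $\operatorname{mm}(\tau x)/\tau\to\max x$ as $\tau\to\infty$.

The ensemble has $M$ discount factors $\Gamma=(\gamma_1,\dots,\gamma_M)$ in $(0,1)$ and an arbitrary constant $\beta>0$. The *converged values* of module $\gamma$ are the unique solution of

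$$Q_\gamma=r+\gamma PV_\gamma,\qquad V_\gamma=\frac{\operatorname{mm}(\beta\gamma Q_\gamma)}{\beta\gamma}. \tag{3}$$

The limit $\beta\to\infty$ gives the modules of the AR-IGE. The factor $\gamma$ in the inverse temperature matters. Without it, two states whose actions all end the episode could have equal values in every module but different best rewards.

Each module keeps an estimate $\tilde Q_\gamma$, from which $\tilde V_\gamma$ is computed as in Eq. 3. On the $j$-th visit of a pair $(s_t,a_t)$ it updates

$$\tilde Q_\gamma(s_t,a_t)\leftarrow \tilde Q_\gamma(s_t,a_t)+\frac1j\Big(r_t+\gamma\tilde V_\gamma(s_{t+1})-\tilde Q_\gamma(s_t,a_t)\Big). \tag{4}$$

The read-out uses no stored transitions. For each pair $(s,a)$ it chooses a number $\hat r(s,a)$ and a probability vector $\hat P(\cdot|s,a)$ that minimize

$$\sum_{\gamma\in\Gamma}\Big(\tilde Q_\gamma(s,a)-\hat r(s,a)-\gamma(\hat P\tilde V_\gamma)(s,a)\Big)^2. \tag{5}$$

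Any minimizer may be used. Learning is divided into *rounds*, which only set the planning horizon. Round 0 ends when every pair has been visited. Each later round ends when the visit count of every pair has at least doubled since the end of the previous round.

> **Algorithm 1: Soft Independent Gamma Ensemble**
>
> **Input:** discount factors $\Gamma$, constant $\beta$
>
> Initialize all $\tilde Q_\gamma$ to 0. After each transition, update all modules by Eq. 4. At the end of each round $m\ge2$:
>
> 1. Compute $(\hat r,\hat P)$ by Eq. 5.
> 2. For goal (a), output a greedy policy for the optimal discounted values of $(\hat r,\hat P)$ with $\eta=1-1/m$.
> 3. For goal (b), output a greedy policy for Eq. 2 in $(\hat r,\hat P)$ with $d_t=1/(t+1)$ and $L=m$. Actions at times $t\ge m$ are arbitrary.

## 5 Optimality

The proof establishes three points. First, the optimal values for all weights lie in the linear span of the modules' values (Theorem 1). Second, finitely many modules identify these values (Theorem 2). Third, the identification survives the errors of learning (Theorem 3). The MDP is an arbitrary finite MDP unless stated otherwise.

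### 5.1 Preliminaries

We rescale the converged values to $q(\gamma)=\beta\gamma Q_\gamma$ and $u(\gamma)=\beta\gamma V_\gamma$. Eq. 3 becomes

$$q=\gamma(\beta r+Pu),\qquad u=\operatorname{mm}(q). \tag{6}$$

For every $\gamma\in(-1,1)$, the map $u\mapsto\operatorname{mm}(\gamma(\beta r+Pu))$ is a contraction, and its Jacobian has norm at most $|\gamma|$. By the analytic implicit function theorem, the entries $u_s$ and $q_{s,a}$ are real analytic on $(-1,1)$. They vanish at $\gamma=0$. We identify them with their Taylor series at 0.

The *span of the ensemble* is

$$W=\operatorname{span}\{V_\gamma:0<\gamma<1\}\subseteq\mathbb R^S.$$

A vector $c$ is orthogonal to $W$ exactly if $c^\top u$ is the zero function. We call $\Gamma$ *separating* if, for all $b\in\mathbb R$ and $c\in\mathbb R^S$ with $\sum_sc_s=0$,

$$b+\gamma\,c^\top V_\gamma=0\ \text{ for all }\gamma\in\Gamma\quad\Longrightarrow\quad b=0\ \text{ and }\ c\perp W. \tag{7}$$

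**Lemma 1.** *For every MDP with $n$ states, almost every $\Gamma\in(0,1)^n$ is separating. The evenly spaced list $(\delta,2\delta,\dots,n\delta)$ is separating for all but finitely many $\delta\in(0,\frac1{n+1}]$.*

*Proof.* The functions $b+c^\top u/\beta$ with $\sum_sc_s=0$ form a vector space of some dimension $p\le n$. Choose a basis $f_1,\dots,f_p$ with $f_j(\gamma)=\gamma^{o_j}+O(\gamma^{o_j+1})$ and distinct orders $o_j$. Then

$$\det[f_j(i\delta)]_{i,j\le p}=\delta^{o_1+\dots+o_p}\big(\det[i^{o_j}]+O(\delta)\big).$$

We have $\det[i^{o_j}]\neq0$, because a non-zero polynomial with at most $p$ terms has fewer than $p$ positive roots. The left side is thus a non-zero analytic function of $\delta$, and it has finitely many zeros in $[0,\frac1{n+1}]$. It also follows that $\det[f_j(\gamma_i)]_{i,j\le p}$ is a non-zero analytic function of $\Gamma$, which vanishes only on a null set.

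Where the determinant is non-zero, a function $b+c^\top u/\beta$ that vanishes on $\Gamma$ is identically zero. Evaluation at 0 gives $b=0$, and therefore $c\perp W$. ∎

Thus $n$ discount factors drawn uniformly from any interval, for example $(0,0.1)$, are separating with probability 1. By countability, one draw works for all $n$-state MDPs with rational data at once.

Our main tool is Schanuel's conjecture for power series, which was proved by Ax [2].

**Ax's theorem.** *Let $f_1,\dots,f_p\in\mathbb C[[\gamma]]$ have constant term 0 and be linearly independent over $\mathbb Q$. Then the field $\mathbb C(\gamma)(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})$ has transcendence degree at least $p$ over $\mathbb C(\gamma)$.*

### 5.2 Existence of the Optimal Values in the Span

**Theorem 1.** *In every finite MDP, for all $w\in\mathbb R$ and $v\in W$,*

$$\max(w\,r+Pv)\in W.$$

The space $W$ is defined by one curve of soft fixed points, and the theorem says that it is closed under all hard Bellman backups. We first show that Eq. 6 admits no accidental algebraic relations (Lemma 2). We then show that rational linear relations among the modules' values remain true away from the curve (Lemma 3). Finally we treat real linear relations.

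The additive group generated by the functions $q_{s,a}$ is finitely generated and torsion-free. Let $y_1,\dots,y_k$ be a basis of it, so that

$$q_{s,a}=\nu_{s,a}^\top y\quad\text{with }\nu_{s,a}\in\mathbb Z^k.$$

Choose a maximal list of states $s_1,\dots,s_l$ such that $y_1,\dots,y_k,u_{s_1},\dots,u_{s_l}$ are linearly independent over $\mathbb Q$, and put $z_j=u_{s_j}$. Either list may be empty. By maximality there are rational matrices $B$ and $D$ with

$$u=Bz+Dq. \tag{8}$$

Inserting Eq. 6 gives $(I-\gamma DP)u=Bz+\gamma\beta Dr$. The matrix $I-\gamma DP$ is invertible over $\mathbb C(\gamma)$, since it equals $I$ at $\gamma=0$. Hence

$$u=(I-\gamma DP)^{-1}(Bz+\gamma\beta Dr). \tag{9}$$

**Lemma 2.** *The functions $z_1,\dots,z_l,e^{y_1},\dots,e^{y_k}$ are algebraically independent over $\mathbb C(\gamma)$.*

*Proof.* Let $K$ be the field that these $k+l$ functions generate over $\mathbb C(\gamma)$. By Eq. 9, $K$ contains every $u_s$. By Eq. 6 it contains every $q_{s,a}$, and therefore every $y_i$. Define the Laurent polynomials

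$$F_s(X)=\frac1{|A|}\sum_aX^{\nu_{s,a}},\qquad X=(X_1,\dots,X_k).$$

The equation $u=\operatorname{mm}(q)$ says that $e^{u_s}=F_s(e^{y_1},\dots,e^{y_k})$. So $K$ also contains every $e^{z_j}$.

Ax's theorem, applied to $y_1,\dots,y_k,z_1,\dots,z_l$, shows that $K$ has transcendence degree at least $k+l$ over $\mathbb C(\gamma)$. Its $k+l$ generators must therefore be algebraically independent. ∎

**Lemma 3.** *Let $\varphi$ be a real linear functional on the real analytic functions on $(-1,1)$, and let $x(s,a)=\varphi(q_{s,a})$. Then*

$$\operatorname{mm}(x)=B\zeta+Dx,\qquad\text{where }\zeta_j=\operatorname{mm}(x)(s_j).$$

*Proof.* Let $\kappa$ be a common denominator of the entries of $B$ and $D$. Multiply row $s$ of Eq. 8 by $\kappa$ and exponentiate. This shows that

$$F_s(X)^\kappa=\prod_jF_{s_j}(X)^{\kappa B_{s,j}}\prod_{s',a}\big(X^{\nu_{s',a}}\big)^{\kappa D_{s,(s',a)}} \tag{10}$$

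holds at $X_i=e^{y_i}$. All exponents are integers, so by Lemma 2, Eq. 10 is an identity of rational functions in $X$.

Evaluate it at $X_i=e^{\varphi(y_i)}$. There $X^{\nu_{s,a}}=e^{x(s,a)}$ and $F_s(X)=e^{\operatorname{mm}(x)(s)}$, and all factors are positive. Taking logarithms and dividing by $\kappa$ gives the claim. ∎

*Proof of Theorem 1.* Let $c\perp W$, so that $c^\top u=0$. By Lemma 2, the functions $1,z_1,\dots,z_l$ are linearly independent over $\mathbb C(\gamma)$. Eq. 9 therefore forces $c^\top(I-\gamma DP)^{-1}B=0$. Setting $\gamma=0$ and then using Eq. 8, we obtain

$$c^\top B=0\qquad\text{and}\qquad c^\top Dq=0. \tag{11}$$

The functional $f\mapsto f'(0)$ maps $q$ to $\beta r$. For $\gamma\in(0,1)$, the functional $f\mapsto f(\gamma)/\gamma$ maps $q$ to $\beta r+Pu(\gamma)$. By taking linear combinations, every table $x=wr+Pv$ with $v\in W$ has the form $\varphi(q)$. Lemma 3 and Eq. 11 give

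$$c^\top\operatorname{mm}(x)=c^\top B\zeta+\varphi(c^\top Dq)=0.$$

This holds for all $c\perp W$, so $\operatorname{mm}(x)\in W$. The same applies to $\tau x$ for every $\tau>0$. Since $W$ is closed, $\max x=\lim_{\tau\to\infty}\operatorname{mm}(\tau x)/\tau$ lies in $W$. ∎

### 5.3 Identification of the Optimal Policy

A model $(\hat r,\hat P)$ with stochastic $\hat P$ *fits* the ensemble if $Q_\gamma=\hat r+\gamma\hat PV_\gamma$ for all $\gamma\in\Gamma$. Equivalently, its modules have the same converged values as those of the true MDP. The fitting models are exactly the minimizers of Eq. 5 at the converged values. There can be many, for example when two states are copies of each other.

**Theorem 2.** *Let $\Gamma$ be separating for a finite MDP. Every fitting model has the same optimal action values $Q^d_t$ as the true MDP, for every finite sequence of real weights $d$. In particular:*

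*(i) Every Blackwell optimal policy of the model is Blackwell optimal in the true MDP, and so maximizes the long-run average reward from every state.*

*(ii) If the true MDP is goal-only-reward, the values of the model for $d_t=1/(t+1)$ converge as $L\to\infty$. Every policy that is greedy for their limits maximizes the true average reward per episode.*

*Proof.* Fix $(s,a)$ and put $b=\hat r(s,a)-r(s,a)$ and $c=\hat P(\cdot|s,a)-P(\cdot|s,a)$. Then $\sum_{s'}c_{s'}=0$, and $b+\gamma c^\top V_\gamma=0$ for all $\gamma\in\Gamma$. By Eq. 7,

$$\hat r=r\qquad\text{and}\qquad\hat Pv=Pv\ \text{ for all }v\in W.$$

We use backward induction in Eq. 2, starting from $V^d_L=0\in W$. Suppose that $V^d_{t+1}$ is the same in both MDPs and lies in $W$. Then $Q^d_t$ and $V_t^d$ are the same in both, and $V^d_t\in W$ by Theorem 1. This proves the first claim.

Taking $d_t=\eta^t$ and $L\to\infty$ shows that $V^*_\eta\in W$ and that both MDPs have the same $Q^*_\eta$ for every $\eta\in(0,1)$. They therefore have the same Blackwell optimal policies, which proves (i). Taking $d_t=1/(t+1)$ proves (ii), by Section 3. ∎

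### 5.4 Convergence of Learning

**Theorem 3.** *Let $\Gamma$ be separating for a finite MDP, and let every state-action pair be visited infinitely often. With probability 1, Algorithm 1 has the following properties.*

*(i) Its policy for goal (a) is Blackwell optimal in all but finitely many rounds.*

*(ii) In a goal-only-reward MDP, the average reward per episode of its policy for goal (b) converges to the optimum.*

*Proof.* Let $E_m$ be the supremum of $\|\tilde Q_\gamma-Q_\gamma\|$ over all modules and all times from the end of round $m$ on. Let $\bar\gamma=\max\Gamma$. All estimates are bounded by $\bar R/(1-\bar\gamma)$. Constants below may depend on the MDP, the ensemble and the sample path.

*Error of the modules.* After $j$ visits, $\tilde Q_\gamma(s,a)$ is the mean of $j$ targets $r_t+\gamma\tilde V_\gamma(s_{t+1})$. If $\tilde V_\gamma$ is replaced by $V_\gamma$, the targets become independent and bounded with expectation $Q_\gamma(s,a)$. By Hoeffding's inequality and the Borel–Cantelli lemma, their mean has error $O(j^{-1/3})$ almost surely.

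After round $m+i$ we have $j\ge2^i$, and at most a fraction $2^{-i}$ of the visits took place up to the end of round $m$. For each later visit, the replacement changes the target by at most $\bar\gamma E_m$. Hence

$$E_{m+i}\le\bar\gamma E_m+C\,2^{-i/3}.$$

Applying this $i$ times gives $E_{i^2}\le\bar\gamma^{\,i}E_0+C2^{-i/3}/(1-\bar\gamma)$. Since $E_m$ is non-increasing, it decreases faster than every power of $1/m$.

*Error of the fit.* Define $b$ and $c$ as in the proof of Theorem 2, using the model of round $m$. The true model has residuals of at most $2E_m$ in Eq. 5, so the minimizer has residuals of at most $2\sqrt M E_m$. It follows that $b+\gamma c^\top V_\gamma=O(E_m)$ for all $\gamma\in\Gamma$.

Regard these $M$ expressions as linear functionals of $(b,c)$ on the space $\sum_sc_s=0$. By Eq. 7, the functionals $b$ and $c^\top v$, for $v$ in a basis of $W$, vanish on their common kernel. They are therefore fixed linear combinations of them. This gives

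$$\|\hat r-r\|=O(E_m),\qquad\|\hat Pv-Pv\|=O(E_m)\|v\|\ \text{ for }v\in W. \tag{12}$$

*Goal (a).* Let $\eta=1-1/m$. We have $V^*_\eta\in W$ and $\|V^*_\eta\|\le m\bar R$. By Eq. 12, $Q^*_\eta$ satisfies the Bellman equation of the model up to $O(mE_m)$. By contraction, the optimal values of the model are within $O(m^2E_m)$ of $Q^*_\eta$.

For $\eta$ near 1, $Q^*_\eta$ is the value of a fixed Blackwell optimal policy, and thus a rational function of $\eta$. Each gap $V^*_\eta(s)-Q^*_\eta(s,a)$ is therefore either identically zero near 1 or at least a fixed power of $1-\eta=1/m$. For large $m$, the greedy policy of the model uses only actions of the first kind. It is then Blackwell optimal.

*Goal (b).* The true values $V^d_t$ lie in $W$ and have norm at most $\bar R$. By Eq. 12, each step of Eq. 2 adds an error of $O(E_m)$, so all action values have error $O(mE_m)$. The greedy policy loses $O(m^2E_m)$ over $m$ steps, and truncation costs at most $2\bar R/(m+1)$. Both terms tend to 0. ∎

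## 6 Limits of Independent Ensembles

We now compare the soft ensemble with ordinary Q-learning modules and determine how many modules are required. In this section a read-out is any rule that maps converged tables to a policy. The policy may be randomized and history-dependent unless stated otherwise.

### 6.1 Ordinary Q-Learning Modules

**Theorem 4.** *Suppose that a read-out receives the ordinary optimal values $Q^*_\gamma$.*

*(i) If it receives them only for $\gamma\le\bar\gamma<1$, then in some MDP with four states it earns at most half of the optimal long-run average reward.*

*(ii) Suppose that it receives them for all $\gamma\in(0,1)$. Consider goal-only-reward MDPs with non-negative rewards whose episodes end within $H$ steps. The largest fraction of the optimal average reward per episode that a read-out can guarantee is $(e+o(1))/\ln H$ as $H\to\infty$.*

*Proof.* (i) The two actions of the start state lead without reward to states $s^+$ and $s^-$. State $s^-$ is absorbing with reward 0. In $s^+$, one action leads to $s^-$ without reward. The other costs $1/(1-\bar\gamma)$ and leads to an absorbing state with reward 1 per step.

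For $\gamma\le\bar\gamma$ we have $V^*_\gamma(s^+)=V^*_\gamma(s^-)=0$. Exchanging the two actions of the start state thus leaves all tables unchanged. In one of the two resulting MDPs, the read-out reaches $s^+$ with probability at most $1/2$.

(ii) We first give a read-out that achieves the fraction. Write $T=N+1$ for the episode length, $R$ for the goal reward and $J^*$ for the optimum. For $\gamma=e^{-\lambda}$ let

$$U(\lambda)=\gamma V^*_\gamma(s_0)=\max_\pi E_\pi[Re^{-\lambda T}].$$

Select the module that maximizes $\lambda U(\lambda)$ over $I=[1/(H\ln H),\ \ln H]$, and call the maximum $\mu$. Since $1/T\ge e\lambda e^{-\lambda T}$, the policy of this module earns at least $e\mu$. For $1\le T\le H$,

$$\int_Ie^{-\lambda T}d\lambda\ge\frac{1-1/\ln H-1/H}{T}.$$

Therefore $(1-o(1))J^*\le\int_IU(\lambda)\,d\lambda\le\mu\ln(H\ln^2H)$, which gives the guarantee.

For the converse, let $t_0=\lceil\ln H\rceil\ge2$ and $\alpha=(1-1/t_0)/e$. The start state has $H$ actions. One leads to $s^+$ and the others lead to $s^-$. For each $t\in\{t_0,\dots,H\}$, both states have an action that ends the episode, through a chain of states, with length $t$ and reward $t$. These actions have average reward 1.

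State $s^+$ also has a lottery. It ends the episode with a length uniform on $\{t_0,\dots,H\}$ and reward $\alpha(H-t_0+1)$. Unused action labels duplicate existing actions. The lottery gives

$$J^*\ge\alpha\sum_{t=t_0}^H\frac1t=(1-o(1))\frac{\ln H}{e}.$$

No module prefers the lottery, because for all $\lambda>0$,

$$\alpha\sum_{t=t_0}^He^{-\lambda t}\le\max_{t_0\le t\le H}te^{-\lambda t}.$$

There are three cases.

- If $1/\lambda>H$, the sum is at most $H$, and $t=H$ gives at least $H/e$.
- If $t_0\le1/\lambda\le H$, the sum is at most $1/\lambda$, and $t=\lfloor1/\lambda\rfloor$ gives at least $\alpha/\lambda$.
- If $1/\lambda<t_0$, the sum is at most $(1+t_0)e^{-\lambda t_0}$, and $t=t_0$ suffices since $\alpha(1+t_0)\le t_0$.

Thus $V^*_\gamma(s^+)=V^*_\gamma(s^-)$ for all $\gamma$, and the tables do not depend on which action leads to $s^+$. The read-out takes some first action with probability at most $1/H$. If this is the action that leads to $s^+$, it earns at most $1+J^*/H$. That is a fraction of at most $(e+o(1))/\ln H$. ∎

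### 6.2 Number of Modules

**Theorem 5.** *The following holds for soft modules with any $\beta>0$.*

*(i) For every $n\ge2$ there is an MDP with $n$ states with this property: for every $\Gamma$ with fewer than $n$ elements, two fitting models have no stationary policy with optimal long-run average reward in common.*

*(ii) There is an absolute constant $\varepsilon_0>0$ such that every read-out of any $M$ modules loses at least $\varepsilon_0$ average reward per episode in some goal-only-reward MDP with $O(M)$ states. This MDP has two actions, rewards in $[0,1]$ and episodes of at most four steps.*

*Proof.* (i) Let $e_2,\dots,e_n$ be an orthonormal basis of the vectors with sum 0. Choose distinct $\theta_2,\dots,\theta_n>0$ so small that

$$P_0=\tfrac1n\mathbf 1\mathbf 1^\top+\sum_j\theta_je_je_j^\top$$

has positive entries. The MDP has two identical actions with transitions $P_0$ and rewards $r_0=\sum_je_j$. Then $V_\gamma=\sum_je_j/(1-\gamma\theta_j)$. The vector $h=\sum_je_j/(1-\theta_j)$ satisfies $h=r_0+P_0h$.

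The $n$ functions $1$ and $\gamma/(1-\gamma\theta_j)$ are linearly independent. They therefore span all fractions with denominator $\prod_j(1-\gamma\theta_j)$ and a numerator of degree below $n$. Since $|\Gamma|<n$, there are $b$ and $c$ with $\sum_sc_s=0$ such that

$$b+\gamma c^\top V_\gamma=\frac{\prod_{\gamma_i\in\Gamma}(\gamma-\gamma_i)}{\prod_j(1-\gamma\theta_j)}.$$

This function vanishes on $\Gamma$, and at $\gamma=1$ it equals $\Delta=b+c^\top h>0$.

For a small $\sigma>0$, add $\pm\sigma b$ to the rewards and $\pm\sigma c$ to the transition rows of the second action. Both resulting models fit, and both have positive transition probabilities. In them, $\hat r(s,a)+(\hat Ph)(s,a)-h(s)$ is $0$ for the first action and $\pm\sigma\Delta$ for the second. The average reward of a stationary policy is thus $\pm\sigma\Delta$ times the frequency of the second action. One model requires that action in every state, and the other in none.

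(ii) For $x\in[0,1]^3$, let lottery $x$ end the episode after one, two or three steps with equal probability, paying $x_1$, $x_2$ or $x_3$ respectively. State $s_x$ offers lottery $x$ and lottery $\bar x=(\frac12,\frac12,\frac12)$. The value $V_\gamma(s_x)$ is a smooth function of $x_1+\gamma x_2+\gamma^2x_3$. If $s_x$ is reached after one step, the optimal average reward is

$$J(x)=\max\{\ell(x),\ell(\bar x)\},\qquad\ell(x)=\tfrac13\big(\tfrac{x_1}2+\tfrac{x_2}3+\tfrac{x_3}4\big).$$

We use an argument from the theory of ridge functions [9]. The operator $\Box=\partial_1\partial_3-\partial_2^2$ annihilates every function $x\mapsto V_\gamma(s_x)$. In contrast, $\Box J$ is a non-zero distribution in the open cube, because $\frac12\cdot\frac14\ne(\frac13)^2$. Fix a smooth function $\chi$ with compact support in the open cube and $\int J\,\Box\chi\ne0$. Integration by parts gives $\int\Box\chi=0$ and $\int V_\gamma(s_x)\,\Box\chi\,dx=0$.

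Normalize the positive and negative parts of $\Box\chi$ to two probability measures. They give the same mean to $V_\gamma(s_x)$ for every $\gamma$. Their means of $J$ differ by an absolute constant, which we call $2\varepsilon_0$. By Carathéodory's theorem, each measure can be replaced by one on at most $M+2$ points without changing the means of $J$ and of the $M$ module values.

Let the two actions of the start state draw $s_x$ from these two finite measures. The MDP has $O(M)$ states, and exchanging the two actions leaves all tables unchanged. In one of the two versions, the read-out takes the worse action with probability at least $1/2$ and loses at least $\varepsilon_0$. ∎

## 7 Conclusion

Independent learners with fixed discount factors hold enough information to maximize long-run average reward in every finite MDP, provided that they use the soft maximum of Eq. 3. Almost every choice of $n$ discount factors works for $n$ states, and no smaller number works in general. The same tables give the optimal average reward per episode in stochastic goal-only-reward tasks, and the optimal policy for every finite weighting of rewards over time. Ordinary Q-learning modules lose this information.

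The generality has a price. The $n$ tables need as much memory as a transition model, which Theorem 5 shows to be unavoidable for such ensembles. With small discount factors, distant rewards affect the tables only exponentially weakly, so the read-out can require very accurate values. It remains open which classes of stochastic tasks allow both few modules and moderate accuracy.
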